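# Corner Point Tests of Proper Risk Aversion: Three Wealth Levels Are Needed, and No Fixed Number of Outcomes Suffices for a Repeated Bet

Claude

*Autonomous unpublished manuscript*

## Abstract

A utility function is proper if, at any sure or random initial wealth, an undesirable risk stays undesirable in the presence of another independent undesirable risk. We consider bounded risks and increasing concave $C^2$ utility functions with nonincreasing absolute risk aversion, and ask how many values initial wealth must take in a test of this property. The answer is three. Three values always suffice. There is a smooth utility function on the real line that passes the test at every sure wealth but fails at a two-valued wealth. There is one on the positive half-line that passes at every two-valued wealth but fails at a three-valued wealth. In particular, Pratt and Zeckhauser's fixed-wealth properness does not imply properness. We also study Samuelson's version, in which the two risks are independent copies of one bet and wealth is sure. Here no bound on the number of outcomes of the bet gives a test valid for all such utility functions.

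Key words: proper risk aversion, random initial wealth, repeated bets, diffidence theorem, corner point solutions.

## Introduction

A statement about all risks is often settled by checking risks with very few outcomes. Gollier and Kimball's (2018) diffidence theorem does this for conditions that are linear in probabilities. The 2012 working paper on corner point optimal solutions (hereafter CP) extends the reduction to a class of polynomial conditions. It shows that two-point distributions decide several questions about background risk and wealth inequality. This leaves open how many points are needed outside that class.

We answer this for a basic nonlinear condition in the theory of multiple risks, the proper risk aversion of Pratt and Zeckhauser (1987). Their definition allows random initial wealth, while their analytic criterion concerns a weaker notion, fixed-wealth properness. With random wealth the criterion becomes a cubic inequality in the distribution of wealth. To our knowledge it has not been determined whether the two notions coincide.

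Theorem 1 shows that they do not, and that on the positive half-line even two-valued wealth is not enough. Three values are enough, by a standard convexity argument; our contribution is that this bound is exact. Theorem 2 concerns Samuelson's (1963) question whether a rejected bet must also be rejected when offered repeatedly. With two repetitions at a given wealth, the problem has a quadratic objective and one linear constraint. Even so, no fixed number of outcomes decides it.

Earlier work on properness supplies sufficient conditions: completely monotone marginal utility (Pratt and Zeckhauser 1987), standard risk aversion (Kimball 1993), and convex and decreasing absolute risk aversion (Huang 2014). Gollier and Pratt (1996) study the weaker notion of risk vulnerability. Kihlstrom, Romer and Williams (1981) ask the analogous question about random initial wealth for comparative risk aversion.

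Our results also bear on extremal problems for independent variables. Hoeffding (1955) reduces such problems to distributions with few points. For the tail probability of a sum of two identically distributed variables with $k$ prescribed moments, Hoeffding and Shrikhande (1955) show that $2k+2$ points suffice. Theorem 2 shows that expected utility admits no such bound. Its proof borrows the clique calculation of Motzkin and Straus (1965). Atoms at widely separated scales, which we also use, occur in Bellec and Fritz (2024).

## 1 Four Lemmas

A *utility function* is a function $u\in C^2(I)$ on an open interval $I$ with $u'>0$, $u''<0$ and $-u''/u'$ nonincreasing. Initial wealth $W$ and risks $X,Y$ are independent. The variables $W$, $W+X$, $W+Y$ and $W+X+Y$ take values in a compact subset of $I$. A risk $X$ is *undesirable* at $W$ if $Eu(W+X)\le Eu(W)$. We call $u$ *proper* if

$$X,\ Y\text{ undesirable at }W\ \Longrightarrow\ Eu(W+X+Y)\le Eu(W+Y).\tag{1}$$

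Let $\mathcal P_k$ be the class of utility functions that satisfy (1) whenever $W$ takes at most $k$ values. Thus $\mathcal P_1$ is fixed-wealth properness. We write $\mathcal P_\infty$ for properness.

Let $\mathcal R_N$ be the class with the following property. If $X$ takes at most $N$ values and is undesirable at a sure wealth $w$, and $X'$ is an independent copy, then $X+X'$ is undesirable at $w$. We write $\mathcal R_\infty$ when the number of values is unrestricted.

Put $U(z)=Eu(W+z)$. This is again a utility function, because mixtures of log-convex functions are log-convex. With $a_x=[U(x)-U(0)]/U'(0)$, define

$$\begin{aligned}B(W;x,y)={}&U(x+y)-U(x)-U(y)+U(0)\\&-a_x[U'(y)-U'(0)]-a_y[U'(x)-U'(0)]+a_xa_yU''(0).\end{aligned}\tag{2}$$

Equivalently, let $\lambda_xF=F(x)-F(0)-a_xF'(0)$. Then $B$ results from applying $\lambda_x$ in $s$ and $\lambda_y$ in $t$ to $U(s+t)$.

The first lemma is the criterion of Pratt and Zeckhauser, also obtained by Gollier and Kimball, in the form we need.

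**Lemma 1** *The following two statements hold.*

1. *If $X$ and $Y$ are undesirable at $W$, then $EU(X+Y)\le EU(Y)+EB(W;X,Y)$, the last expectation being over $X,Y$.*
2. *Suppose $\sum_{i=1}^k\sum_{j=1}^l\alpha_i\beta_jB(W;x_i,y_j)>0$ with positive weights $\alpha_i,\beta_j$. Then there are $X,Y$, with at most $k+1$ and $l+1$ values, such that $EU(X)=EU(Y)=U(0)<EU(X+Y)$. If the two weighted lists coincide, $X$ and $Y$ have the same distribution.*

*Consequently $u\in\mathcal P_k$ if and only if $B(W;x,y)\le0$ for all $W$ with at most $k$ values and all admissible $x,y$.*

Proof: Normalize $U(0)=0$ and $U'(0)=1$. Put $A=-U''(0)$ and $G=U'+AU$. Since risk aversion is nonincreasing, $zG'(z)\ge0$, so $G\ge1$. Equation (2) reads

$$U(x+y)=B+U(x)G(y)+U(y)G(x)-AU(x)U(y).$$

Taking expectations with $EU(X)\le0$ and $EU(Y)\le0$ gives Statement 1.

For Statement 2, give $x_i$ probability $\varepsilon\alpha_i$. Place the remaining mass at the point $s_\varepsilon$ that makes $EU(X)=0$, so that $s_\varepsilon/\varepsilon\to-\sum\alpha_ia_{x_i}$. Define $Y$ in the same way. Expanding $E[U(X+Y)-U(X)-U(Y)]$ gives

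$$EU(X+Y)=\varepsilon^2\sum_{i,j}\alpha_i\beta_jB(W;x_i,y_j)+o(\varepsilon^2).$$

Q.E.D.

Our examples are perturbations of the linear-plus-exponential utility $w-e^{-w}$ (see Bell 1988), which solves $u''+u'=1$. Let $\eta>0$ be small. Let $\chi=\chi_\eta$ be continuous and piecewise smooth on $\mathbb R$. Suppose that, for constants $L,C$ independent of $\eta$,

$$\chi'=0\text{ outside }[-L,L],\quad\chi=0\text{ on }[L,\infty),\quad|\chi|\le C\eta^2,\quad|\chi'|\le C\eta.\tag{3}$$

Define $u$, up to a constant, by

$$g=1+\chi,\qquad v(w)=e^{-w}\Big(1-\int_{-\infty}^we^z\chi'(z)\,dz\Big),\qquad u'=g+v.$$

Then $u''=-v$ and $u''+u'=g$. Put $\rho=\chi''+\chi'$, which is a finite signed measure if $\chi'$ has jumps.

For $x\ne0$ let $q(x)=x-1+e^{-x}>0$. Let $S_x$ have density $|1-e^{s-x}|/q(x)$ for $s$ between $0$ and $x$. Given $x,y\neq0$, take $S\sim S_x$ and $T\sim S_y$, independent of each other and of $W$, and set

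$$\begin{gathered}h=E\rho(W+S+T),\qquad p=Eu'(W),\qquad\gamma=Eg(W),\\ \xi_0=Eg(W+S),\quad\xi_1=Eg'(W+S),\quad\zeta_0=Eg(W+T),\quad\zeta_1=Eg'(W+T).\end{gathered}$$

Here $h$ means the integral against $\rho$ of the continuous density of $W+S+T$. Finally, write

$$b(W;x,y)=\frac{B(W;x,y)}{q(x)q(y)},\qquad m=Ee^{-W},\qquad\varphi(p)=\frac{p-1}{p^2}.$$

Note that $B=0$ when $xy=0$.

**Lemma 2** *Under (3), for small $\eta$, $u$ is a utility function on $\mathbb R$ with $u'(w)=(1+e^{-w})(1+O(\eta^2))$, and*

$$b=h-\frac{\xi_0\zeta_1+\zeta_0\xi_1}{p}-\frac{\xi_0\zeta_0(p-\gamma)}{p^2}.\tag{4}$$

*Moreover, uniformly in $W,x,y$,*

$$b=h-(1+O(\eta))\,\varphi(1+m),\tag{5}$$

$$h=O(\sqrt\eta\,m)\quad\text{if }\max(|x|,|y|)\ge\sqrt\eta.\tag{6}$$

Proof: Integration by parts gives $v=e^{-w}(1+O(\eta^2))$, and the estimate for $u'$ follows. We have $u'u'''-(u'')^2=vg+u'\chi'$ almost everywhere. This is positive for small $\eta$, since $\chi'$ is $O(\eta)$ and vanishes outside $[-L,L]$. So $u$ is a utility function.

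Another integration by parts gives

$$\kappa_xF:=F(x)-F(0)-(1-e^{-x})F'(0)=q(x)\,E(F''+F')(S_x).\tag{7}$$

Also $\lambda_xF=\kappa_xF-(\kappa_xU)F'(0)/p$. Apply this in both variables to $U(s+t)$ and use $U''(0)=\gamma-p$. The result is (4). If $\chi$ is not smooth, mollify $u$ and pass to the limit.

For every real $t$ we have $\Pr(S_x\le-t)\le e^{-t}$. This is clear for $x>0$. For $x<0$ it holds because the density divided by $e^s$ is nondecreasing on $(-\infty,0)$. Hence, for any constant $c$,

$$\Pr(W+c+S_x\le L)\le me^{L-c}.\tag{8}$$

It follows that $\xi_1$ and $\zeta_1$ are $O(\eta m/(1+m))$. Since $p-\gamma=Ev(W)$, (4) yields (5).

Suppose $|x|\ge\sqrt\eta$. By (7), $h=E\kappa_x[\chi(W+T+\cdot)]/q(x)$. By (3) and (8), $|h|$ is at most a constant times

$$m\,\frac{\eta^2(1+e^{-x})+\eta|1-e^{-x}|}{q(x)}.$$

Now $q(x)$ is bounded below by a positive multiple of $x^2$ for $|x|\le1$, and of $1+e^{-x}$ for $|x|\ge1$. This proves (6). Q.E.D.

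The next lemma lets us prescribe $b$ near one wealth level while controlling it everywhere else. Let $V,V'$ be independent with density $2(1-s)$ on $(0,1)$. Write $x^\circ=\min\{1,\max\{0,x/\eta\}\}$.

**Lemma 3** *Let $\psi\in C^\infty(\mathbb R)$ satisfy $|\psi'|\le1/8$ on $[0,1]$, and put $K(x,y)=E\psi(xV+yV')$. There are $C^\infty$ utility functions $u_\eta$ on $\mathbb R$ with the following properties as $\eta\to0$.*

1. *For small $\eta$, $b(w;x,y)\le0$ for all $|w|>3\sqrt\eta$ and $x,y\ne0$.*
2. *$b(w;x,y)\le\eta[K(x^\circ,y^\circ)+o(1)]$, uniformly for $|w|\le3\sqrt\eta$ and $x,y\ne0$.*
3. *$b(0;\eta x,\eta y)=\eta[K(x,y)+o(1)]$ for fixed $x,y>0$ with $x+y\le1$.*
4. *If $W$ equals $0$ or $-4$ with equal probabilities, then $b(W;\eta/2,\eta/2)>0$ for small $\eta$.*

Proof: See Appendix A.

**Lemma 4** *There are a utility function $u$ on $\mathbb R$, an open half-line $I$ unbounded above, a number $r>0$, and points $w_1,w_2,w_3\in I$ at least $3r$ apart, with the following properties.*

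1. *$B(W;x,y)>0$ for some $W$ with values in $\{w_1,w_2,w_3\}$ and some $x,y>0$.*
2. *$B(W;x,y)\le0$ for all $x,y$ whenever $W$ is bounded, takes values in $I$, and avoids at least one of the intervals $(w_i-r,w_i+r)$.*

Proof: See Appendix B.

The idea of the last proof is as follows. We make $\rho$ positive on three intervals of length $\eta$ and give it negative atoms at their ends. This forces the worst case to have wealth at the left ends and $\{x,y\}=\{\eta,0\}$. Only the three probabilities then remain free. The terms $\xi_0$ and $\zeta_1$ in (4) can be perturbed separately, and we use their product to make $b$ strictly concave in the direction in which it was flat. Its maximum over the probability triangle is then attained only in the interior.

## 2 Main Results

**Theorem 1** *The following statements hold.*

1. *On every open interval, $\mathcal P_3=\mathcal P_\infty$. Thus $u$ is proper if and only if (2) is nonpositive for all $W$ with at most three values and all admissible $x,y$.*
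2. *On $\mathbb R$ there is a $C^\infty$ utility function in $\mathcal P_1\setminus\mathcal P_2$.*
3. *On $(0,\infty)$ there is a $C^\infty$ utility function in $\mathcal P_2\setminus\mathcal P_3$.*

*In both examples, two binary risks are separately undesirable and jointly strictly desirable. On $(0,\infty)$ we have $\mathcal P_1\supsetneq\mathcal P_2\supsetneq\mathcal P_3=\mathcal P_\infty$.*

Proof: Suppose $W,X,Y$ violate (1). As $w$ ranges over the support of $W$, the points

$$\big(Eu(w+X)-u(w),\ Eu(w+Y)-u(w),\ Eu(w+X+Y)-Eu(w+Y)\big)$$

form a compact subset of $\mathbb R^3$. Their mean under $W$ lies in the convex hull. Raise its third coordinate as far as possible within the hull. The resulting point lies in a supporting plane, so by Carathéodory's theorem it is a mixture of at most three of the original points. That mixture also violates (1). With Lemma 1, this proves Statement 1.

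For Statement 2, apply Lemma 3 with $\psi\equiv-1$. Its first two properties give $B\le0$ at every sure wealth for small $\eta$. Its fourth gives $B>0$ at a two-valued wealth. Now apply Lemma 1. Restricting this example to $(-5,\infty)$ and translating gives one on $(0,\infty)$.

For Statement 3, take $u$ from Lemma 4. Put $\bar u(w)=Eu(w+\delta R)$ for $w\in I$, where $0<\delta<r$ and $R$ is independent with a smooth density supported in $(0,1)$. This is a $C^\infty$ utility function. The expression (2) for $\bar u$ at $W$ equals that for $u$ at $W+\delta R$.

If $W$ has at most two values, then $W+\delta R$ meets at most two of the three intervals in Lemma 4. Hence $\bar u\in\mathcal P_2$. The strict inequality in Lemma 4 persists for small $\delta$, because $u\in C^2$. Hence $\bar u\notin\mathcal P_3$. Translate $I$ to $(0,\infty)$.

In both examples the binary risks come from Statement 2 of Lemma 1. Q.E.D.

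When the two risks are required to have the same distribution, no finite bound exists.

**Theorem 2** *The following statements hold on $\mathbb R$.*

1. *For every $N\ge2$ there is a $C^\infty$ utility function in $\mathcal R_N\setminus\mathcal R_{N+2}$.*
2. *There is a $C^\infty$ utility function in $\mathcal R_\infty\setminus\mathcal P_1$.*

Proof: Let $0<\delta\le1/100$. Let $\beta$ be smooth with compact support in $(0,\infty)$, with $0\le\beta\le1$ and $\int\beta(t)\,dt/t\le\delta^2$. Put $F(t)=t^2\beta(t)/2$ and $K_0(x,y)=EF''(xV+yV')$. Then $K_0(x,0)=\beta(x)$. For $0<y\le x$, Taylor's formula gives

$$K_0(x,y)=E\big[(1+yV'/x)^2\beta(x+yV')\big]-\frac2{x^2}E\big[F(yV')+xF'(yV')\big].\tag{9}$$

We have

$$0\le EF(yV')\le\frac2y\int_0^yF,\qquad EF'(yV')=\frac2{y^2}\int_0^yF,\qquad0\le\int_0^yF\le\frac{y^3\delta^2}2.$$

So the subtracted term in (9) lies in $[0,4\delta^2]$. If $y\le\delta x$, the first term is at most $1+3\delta$. If $y>\delta x$, it is at most $(8/y)\int_x^{2x}\beta\le16\delta$. In particular, for all $x,y\ge0$,

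$$-4\delta^2\le K_0(x,y)\le1+3\delta,\qquad K_0(x,x)\le16\delta.\tag{10}$$

We shall apply Lemma 3 with $\psi$ a small positive multiple of $F''-c$. For a risk $X$ that is not identically zero, let $\tilde X$ have the law of $X$ reweighted by $q(X)$. Then

$$EB(w;X,X')=(Eq(X))^2\,Eb(w;\tilde X,\tilde X').\tag{11}$$

To prove Statement 1, choose $\delta$ and $c$ with

$$1-\frac1N+16\delta<c<1-\frac1{N+1}-4\delta^2.$$

Put $x_j=\varepsilon^{j-1}/2$ for $j=1,\dots,N+1$. For small $\varepsilon$ we can choose $\beta$ equal to one on every interval $[x_j,(1+\varepsilon)x_j]$.

Two independent copies of a variable with at most $N$ values coincide with probability at least $1/N$. By (10), the mean of $K_0$ at such a nonnegative pair is at most $1-1/N+16\delta<c$. Properties 1 and 2 of Lemma 3 therefore make (11) nonpositive for small $\eta$, for every $w$ and every $X$ with at most $N$ values. By Lemma 1, $u_\eta\in\mathcal R_N$.

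On the other hand, (9) gives $K_0(x_i,x_j)\ge1-4\delta^2$ for $i\ne j$. The average of $K_0(x_i,x_j)$ over all pairs is thus greater than $c$. Property 3 gives $\sum_{i,j}b(0;\eta x_i,\eta x_j)>0$ for small $\eta$. Lemma 1, with weights $1/q(\eta x_i)$, shows that $u_\eta\notin\mathcal R_{N+2}$.

To prove Statement 2, take $\delta=1/100$ and $c=3/4$. Choose $\beta$ supported in $[0.4,0.6]$ and equal to one on $[1/2,1/2+\varepsilon]$ for a small $\varepsilon$. By (9) and the bounds following it, $K_0(x,y)\le16\delta$ on $[0,1]^2$ unless $x$ and $y$ lie on opposite sides of $1/4$. Two independent copies do so with probability at most $1/2$. The mean of $K_0$ is therefore at most $1/2+16\delta<c$, and as before $u_\eta\in\mathcal R_\infty$ for small $\eta$.

But $K_0(1/2,\varepsilon)\ge1-4\delta^2>c$. Hence $b(0;\eta/2,\eta\varepsilon)>0$ and $u_\eta\notin\mathcal P_1$. Q.E.D.

## 3 Applications

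### 3.1 Optimization Under Uncertainty

Consider the problem

$$\max_X\ Eu(X+X')\quad\text{subject to}\quad Eu(X)\le u(0).$$

The objective is quadratic in the distribution of $X$ and there is one linear constraint. For the objectives treated in CP, one constraint leads to two-point solutions. For the utility function in Statement 1 of Theorem 2, the best value over $N$-point distributions is $u(0)$, and the unrestricted value is larger.

The method of CP passes from an inequality in one distribution to its multilinear version in several distributions. Statement 2 shows that this step can fail here. An agent may reject two copies of every undesirable bet, at every sure wealth, and still accept a package of two different undesirable bets.

### 3.2 Background Risk and Sums of Utility Functions

Independent background risk is usually handled by replacing $u$ with the derived utility $Eu(\cdot+W)$. By Theorem 1, fixed-wealth properness can be lost in this step, even when the background risk is a fair coin toss. Properness itself survives the step by definition. It need not survive the addition of a different utility function.

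**Proposition 1** *Let $u$ be a $C^4$ utility function whose prudence $-u'''/u''$ has a positive derivative somewhere. Then $\varepsilon u(w)-e^{-aw}\notin\mathcal P_1$ for some $a,\varepsilon>0$. On a half-line such a $u$ can be proper. Hence on a half-line a sum of two proper utility functions need not be even fixed-wealth proper.*

Proof: For a $C^4$ utility function $U$ at a sure wealth, $4B/(x^2y^2)$ tends to $U''''+2AU'''+A^2U''$ as $x,y\to0$, where $A=-U''/U'$.

Take a point where the prudence of $u$ has a positive derivative, and let $a>0$ be the prudence there. At that point

$$u''''+2au'''+a^2u''=\frac{u''u''''-(u''')^2}{u''}>0.$$

For $U=\varepsilon u-e^{-aw}$ we have $A=a+O(\varepsilon)$. The exponential contributes $-a^2(a-A)^2e^{-aw}=O(\varepsilon^2)$ to the limit, while $\varepsilon u$ contributes a positive term of order $\varepsilon$. By Lemma 1, $U\notin\mathcal P_1$ for small $\varepsilon$.

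For the example, take $\chi(z)=\eta^2\Psi(z/\eta)/10$ with $\Psi$ as in Appendix A, and restrict $u$ to $(-1,\infty)$. There $\varphi(1+m)\ge m/14$. If $|x|,|y|<\sqrt\eta$, then

$$h\le\Pr(|W|\le3\sqrt\eta)/40\le m/30.$$

Otherwise (6) applies. By (5), $u$ is proper for small $\eta$. Yet $u''u''''-(u''')^2=-v\rho-(\chi')^2$ is negative at $0$. Finally, exponential utility is proper because its $B$ vanishes. Q.E.D.

## 4 Conclusion

Proper risk aversion can be tested with two binary risks and a three-valued initial wealth. Sure wealth does not suffice, and on the positive half-line two-valued wealth does not suffice either. If the two risks are copies of one bet, no fixed number of outcomes suffices. Our examples are small perturbations of a familiar utility function, and we make no claim about the size of the violations. We have not determined whether $\mathcal P_2\ne\mathcal P_3$ on the whole real line.

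## Appendix A  Proof of Lemma 3

We begin with two facts used in both appendices.

First, $S_x/x$ has density $x(1-e^{x(s-1)})/q(x)$ on $(0,1)$. This is smooth in $(x,s)$ and equals $2(1-s)$ at $x=0$.

Second, write $x=\eta\hat x$, $y=\eta\hat y$ and $Z=\tau+(S+T)/\eta$, and let

$$\Omega=\{(\tau,\hat x,\hat y):\ \tau,\ \tau+\hat x,\ \tau+\hat y,\ \tau+\hat x+\hat y\in[0,1]\}.$$

**(C)** *If, along a sequence $\eta\to0$, the distance from $Z$ to $[0,1]$ tends to zero in probability, then $(\tau,\hat x,\hat y)$ is bounded and its limit points lie in $\Omega$.*

Indeed, the density of $S/\eta$ is $O(\eta+1/|\hat x|)$, so $\hat x$ is bounded. The same holds for $\hat y$, and then for $\tau$. Along a convergent subsequence, $Z$ tends in law to $\tau+\hat xV+\hat yV'$. The support of this variable contains the four numbers in the definition of $\Omega$.

Now choose a smooth $\Psi$, vanishing near $+\infty$, such that

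- $\Psi'\le0$ has compact support and is negative on $[-1,2]$;
- $\Psi''=1/4$ on $[0,1]$ and $\Psi''<1/4$ elsewhere.

Choose a smooth $\Psi_1$ supported in $[-1,2]$ with $\Psi_1''(t)=\psi(t)-t/8$ on $[0,1]$. Put

$$\chi(z)=\eta^2\Psi(z/\eta)+\eta^3\Psi_1(z/\eta).$$

Then (3) holds, $\chi'\le0$ for small $\eta$, and

$$\rho(\eta t)=\Psi''(t)+\eta[\Psi_1''(t)+\Psi'(t)]+O(\eta^2).\tag{12}$$

*Property 1.* Let $f$ be the density of $S+T$, and let $k_x$ be that of $S_x$. We claim that $e^{-t}f(t)$ is nonincreasing for $t\ge1$. If $x,y<0$, it vanishes there. If $x>0>y$, then $f(t)=Ek_x(t-T)$ is nonincreasing for $t>0$. If $x,y>0$, then

$$f(t)/t=\int_0^1k_x(ts)\,k_y(t(1-s))\,ds$$

is nonincreasing, and so is $te^{-t}$ for $t\ge1$. This proves the claim.

For $w\le-2$ it follows that

$$h=-\int e^z\chi'(z)\,d\big[e^{-z}f(z-w)\big]\le0,$$

so $b\le0$ by (5). For $w\ge-2$ we have $\varphi(1+m)\ge m/(1+e^2)^2$. Thus (5) and (6) give $b<0$ when $\max(|x|,|y|)\ge\sqrt\eta$. In the remaining case, $|w|>3\sqrt\eta$ implies $h=0$, and again $b<0$.

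*Properties 2 and 3.* Put $w=\eta\tau$. Suppose $(\tau,\hat x,\hat y)$ converges to a point of $\Omega$. Since $\varphi(2)=1/4$ and $\varphi'(2)=0$, the last fraction in (4) is $1/4+O(\eta^2)$. On $[0,1]$ we have $\Psi'(t)=\Psi'(0)+t/4$. So the first fraction in (4) equals

$$\eta\Big[\Psi'(0)+\frac{2\tau+E(\hat xV+\hat yV')}8+o(1)\Big].$$

Combining this with (12) gives

$$b=E\Psi''(Z)-\tfrac14+\eta\big[E\psi(\tau+\hat xV+\hat yV')-\tau/8+o(1)\big].\tag{13}$$

In Property 3 we have $\tau=0$ and $Z\in[0,1]$, so it follows from (13).

Suppose Property 2 fails. Then along some sequence $|w|\le3\sqrt\eta$ and $b\ge\eta[K(x^\circ,y^\circ)+\varepsilon]$ with a fixed $\varepsilon>0$. For such $w$, (5) and (12) give $b=E\Psi''(Z)-1/4+O(\eta)$. Hence $E\Psi''(Z)\to1/4$, and (C) applies. Pass to a subsequence converging to a point of $\Omega$.

At that point, both $\tau+\hat xV+\hat yV'$ and $\hat x^+V+\hat y^+V'$ lie in $[0,1]$, and they differ by at most $\tau$. Since $|\psi'|\le1/8$ there, (13) gives $\limsup b/\eta\le K(\hat x^+,\hat y^+)$. This is a contradiction.

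*Property 4.* Here $h=1/8+O(\eta)$, while $m>27$ gives $\varphi(1+m)<1/27$. Apply (5). Q.E.D.

## Appendix B  Proof of Lemma 4

**Step 1: the construction.** Fix a large number $P\ge12$. Put $p_i=P+2-i$ for $i=1,2,3$, and

$$I=(-\log(P+1),\infty),\qquad r=\frac1{3P},\qquad t(p)=\varphi(P)+\varphi'(P)(p-P).$$

The function $\varphi$ is decreasing and strictly convex on $(3,\infty)$. We take $P$ so large that

$$t(P+3)>0,\qquad t(p_i)\le\frac2P,\qquad a_i:=\frac{-\varphi'(P)(p_i-1)}{t(p_i)}\ge\frac34.$$

This is possible because $Pt(p_i)$, $Pt(P+3)$ and $a_i$ all tend to one. We also require $P\ge400C_0$, where $C_0$ is an absolute constant appearing in Step 4. Other constants may depend on $P$.

Let $\chi_0$ vanish outside $[0,\eta]$ and solve

$$\chi_0''+\chi_0'=1+\frac{z^2}{2\eta}\ \text{ on }(0,\eta),\qquad\chi_0(0)=\chi_0(\eta)=0.$$

On this interval $\chi_0'$ is increasing and equals $z-\eta/2+O(\eta^2)$. As a measure on $\mathbb R$, $\chi_0''+\chi_0'$ therefore also has atoms at $0$ and $\eta$, each of mass $-\eta/2+O(\eta^2)$. Put

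$$\chi=\sum_{i=1}^3\ell_i\,\chi_0(\cdot-w_i),\qquad\ell_i=t(p_i)+\sigma,$$

where $\sigma\in[-1,1]$ is fixed below.

Choose $w_1<w_2<w_3$ successively so that $u'(w_i)=p_i$ exactly. This is possible because the integral defining $v(w_i)$ involves only the earlier intervals. We get $w_i=-\log(p_i-1)+O(\eta^2)$. For small $\eta$ these points lie in $I$ and are at least $3r$ apart.

Write (4) as $b=\Gamma(\mathbf z)$, where $\mathbf z=(h,\xi_0,\xi_1,\zeta_0,\zeta_1,p,\gamma)$. This vector is linear in the law of $W$. Let $\mathbf z_i$ be its limit for $W=w_i$, $x=\eta$ and $y\downarrow0$. In this limit the density of $S+T$ vanishes at $0$ and $\eta$, so the components of $\mathbf z_i$ are

$$\begin{gathered}h=\ell_i\Big(1+\frac{ES_\eta^2}{2\eta}\Big),\qquad\xi_0=1+\ell_iE\chi_0(S_\eta),\qquad\xi_1=\ell_iE\chi_0'(S_\eta),\\ \zeta_1=\ell_i\chi_0'(0+),\qquad p=p_i,\qquad\zeta_0=\gamma=1.\end{gathered}$$

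Each is an affine function of $p_i$.

For a probability vector $Q$, put $\Phi(Q)=\Gamma(\sum Q_i\mathbf z_i)$. So far this is a function $\Phi_0(p)$ of $p=\sum Q_ip_i$ alone, and

$$\Phi_0=t-\varphi+\sigma+O(\eta)\quad\text{in }C^2[P-1,P+1].$$

By continuity we can choose $\sigma=O(\eta)$ so that $\max\Phi_0=0$. For small $\eta$ the maximizer $p^*$ is interior, and $\Phi_0(p)\le-c(p-p^*)^2$ for some $c>0$.

**Step 2: making the maximum interior.** Keep $\eta$ fixed. Choose $Q^*$ with positive entries and $\sum Q_i^*p_i=p^*$. Choose numbers $n_i$, not affine in $p_i$, with $\sum Q_i^*n_i=0$. Then $p$ and $n=\sum Q_in_i$ are affine coordinates on the probability triangle, and $Q^*$ has coordinates $(p^*,0)$.

Add to $u$ a smooth function $\theta$, supported within $2\eta$ of the points $w_i$, with $\theta=\theta'=\theta''=0$ at each $w_i$. In $\mathbf z_i$ this leaves $p,\gamma,\zeta_0$ unchanged. By (7), it changes $\zeta_1,\xi_0,\xi_1,h$ by the respective amounts

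$$\theta'''(w_i),\quad\frac{\theta(w_i+\eta)}{q(\eta)},\quad\frac{\theta'(w_i+\eta)}{q(\eta)},\quad\frac{(\theta''+\theta')(w_i+\eta)-(1-e^{-\eta})\theta'''(w_i)}{q(\eta)}.$$

These can be prescribed freely. We make them

$$\varepsilon n_i,\qquad\varepsilon n_i,\qquad\varepsilon\mu n_i,\qquad\varepsilon\nu n_i+\varepsilon^3,$$

with $\|\theta\|_{C^5}\to0$ as $\varepsilon\to0$. Let $\xi_0(p)$ and $\zeta_1(p)$ be the affine functions from Step 1. Substitution in (4) gives

$$\Phi(Q)=\Phi_0(p)+\varepsilon^3+\varepsilon n\Big[\nu-\frac{\xi_0(p)+\zeta_1(p)+\mu}{p}-\varphi(p)\Big]-\frac{\varepsilon^2n^2}p.$$

Choose $\mu$ so that the bracket has zero derivative at $p^*$, and then $\nu$ so that it vanishes there. For small $\varepsilon$,

$$\Phi(Q)\le\varepsilon^3-\frac c2(p-p^*)^2-\frac{\varepsilon^2n^2}{P+1}.$$

On the boundary of the triangle, $(p-p^*)^2+n^2$ is bounded away from zero. We may therefore choose $\varepsilon=\varepsilon(\eta)>0$ so that $\|\theta\|_{C^5}\le\eta^3$ and

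$$\Phi(Q^*)=\varepsilon^3>0,\qquad\Phi(Q)<0\ \text{ whenever some }Q_i=0.\tag{14}$$

From now on $u$ includes $\theta$. It corresponds to $\chi+\theta''+\theta'$, which still satisfies (3). Statement 1 follows from (14) by giving $W$ the law $Q^*$ and taking $x=\eta$ and small $y>0$.

**Step 3: reduction to one wealth level.** We show that Statement 2 holds for all small $\eta$. Otherwise there is a sequence $\eta\to0$, with $W$ as in that statement and $x\ge y$, along which $b>0$. We pass to subsequences freely.

Discard one point $w_j$ whose interval $W$ avoids. Let $J$ be the index of the nearer of the other two points to $W$, and let $Q$ be the law of $J$. Then $\Phi(Q)<0$, and $W$ is at distance at least $r$ from both points other than $w_J$.

On $I$ we have $\varphi(1+m)\ge m/(P+2)^2$. So (5) and (6) force $|x|,|y|<\sqrt\eta$. Let $h(w)$ be the value of $h$ at sure wealth $w$, and let $\mathcal E$ be the event $|W-w_J|\le3\sqrt\eta$. Then $h(W)\le t(p_J)+O(\eta)$ on $\mathcal E$, and $h(W)=0$ off $\mathcal E$.

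Since $e^{-W}\ge P/2$ on $\mathcal E$, we get $h\le5m/P^2$. With (5) and $b>0$, this gives $(1+m)^2\ge P^2/6$, and so $p\ge4$. Since $u'\le P+3$ on $I$ and $t$ is affine and decreasing, we also have

$$0<b\le t(p)-\varphi(p)-t(P+3)\Pr(\mathcal E^c)+o(1).$$

By strict convexity of $\varphi$, it follows that $p\to P$ and $\Pr(\mathcal E)\to1$. Hence $\sum Q_ip_i\to P$ as well.

Apply the mean value theorem to $\Gamma$. It gives $0<b-\Phi(Q)=ED(W,J)$, where

$$D(w,i)=\Delta h-c_1\Delta\xi_1-c_2\Delta\zeta_1+c_3\Delta p+c_4\Delta\xi_0+c_5\Delta\zeta_0+c_6\Delta\gamma.$$

Here $\Delta$ denotes a component of $\mathbf z$ at $(w,x,y)$ minus the same component of $\mathbf z_i$. The coefficients are nonrandom and bounded, with $c_1,c_2\to1/P$ and $c_3\to-\varphi'(P)$.

For each $\eta$ choose a value $(w,i)$ of $(W,J)$ with $D(w,i)>0$. We may assume $i$ is fixed, and we put $\ell=t(p_i)$. If $|w-w_i|>3\sqrt\eta$, then $h(w)=0$ and $D=-t(u'(w))+o(1)<0$. So $|w-w_i|\le3\sqrt\eta$, and $D=h(w)-\ell+o(1)$.

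Write $w=w_i+\eta\tau$ and use the notation of Appendix A. Since $h(w)\le\ell\Pr(0<Z<1)+o(1)$, this probability tends to one. By (C), we may assume that $(\tau,\hat x,\hat y)$ converges to a point of $\Omega$.

**Step 4: estimating $D$.** Put $d=|\tau|+|\hat x-1|+|\hat y|>0$, and let $f$ be the density of $Z$. Using the smoothness of the density of $S_x/x$, we obtain the following estimates.

- The contribution of $\theta$ to each difference is $O(\eta^4d)$. We leave it out of the remaining estimates.
- $\Delta\xi_0$, $\Delta\zeta_0$ and $\Delta\gamma$ are $O(\eta^2d)$, by (3).
- $c_3\Delta p=-\ell\eta(a_i+o(1))\tau$, because $u''=-(p_i-1)+o(1)$ between $w_i$ and $w$.
- $\Delta\zeta_1\ge0$, because $\chi_0'(0+)$ is the infimum of $\chi_0'$.
- $|\Delta\xi_1|\le C_0\ell\eta d$ for small $\eta$, with $C_0$ absolute. Indeed $|\ell_i\chi_0'|\le\ell\eta$, and the total variation distance between $\tau+S/\eta$ and $S_\eta/\eta$ is at most an absolute constant times $d$. The latter is trivial for $d\ge1/2$ and follows from the explicit densities for $d<1/2$. Hence $c_1|\Delta\xi_1|\le\ell\eta d/200$.
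- The two negative atoms give
$$\Delta h\le\ell_i\Big[\frac\eta2\big(EZ^2-E(S_\eta/\eta)^2\big)-\frac{f(0)+f(1)}3\Big].$$
The difference of second moments here equals $E(\tau+\hat xV+\hat yV')^2-1/6+O(\eta d)$.

Define $H=\frac12E(\tau+\hat xV+\hat yV')^2-a_i\tau$. Adding the estimates gives, for small $\eta$,

$$0<\frac D{\ell\eta}\le H-\frac1{12}+\frac d{144}-\frac{f(0)+f(1)}{4\eta}.\tag{15}$$

**Step 5: the contradiction.** The function $H+d/72$ is convex in $(\tau,\hat x,\hat y)$. Its maximum over the polytope $\Omega\cap\{\hat x\ge\hat y\}$ is therefore attained at a corner point. The corner points are

$$(0,1,0),\quad(0,\tfrac12,\tfrac12),\quad(0,0,0),\quad(1,0,0),\quad(1,0,-1),\quad(1,-\tfrac12,-\tfrac12).$$

Since $EV=1/3$ and $EV^2=1/6$, the values at the first three are $1/12$, $1/12$ and $1/72$. At the last three, $H\le-1/4$ and $d\le3$. Thus $H+d/72\le1/12$ on the polytope.

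Let $\omega$ be the largest distance from $[0,1]$ of the four numbers $\tau$, $\tau+\hat x$, $\tau+\hat y$, $\tau+\hat x+\hat y$. By Step 3, $\omega\to0$. Contracting $(\tau,\hat x,\hat y)$ toward $(1/2,0,0)$ by the factor $1/(1+2\omega)$ brings it into the polytope. Hence $H+d/72\le1/12+C_1\omega$ for some constant $C_1$. With (15),

$$\frac d{144}+\frac{f(0)+f(1)}{4\eta}<C_1\omega.\tag{16}$$

In particular $\omega>0$, $d\to0$ and $|\hat y|\le144C_1\omega$. The last bound implies that $T/\eta$ lies within $\omega/2$ of either prescribed end of its range with probability bounded away from zero. Since $\hat x\to1$, the density of $S/\eta$ at $s\in(0,\hat x)$ is eventually at least $\hat x-s$. Since $d\to0$, one of two cases occurs.

- If $\tau+\min(\hat y,0)=-\omega$, then $-\tau-T/\eta\in[\omega/2,\omega]$ with probability bounded away from zero. So $f(0)$ is bounded away from zero.
- If $\tau+\hat x+\max(\hat y,0)=1+\omega$, then $1-\tau-T/\eta\in[\hat x-\omega,\hat x-\omega/2]$ with probability bounded away from zero. So $f(1)$ is at least a positive constant times $\omega$.

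In both cases $f(0)+f(1)\ge c'\omega$ with a fixed $c'>0$. This contradicts (16) as $\eta\to0$. Q.E.D.
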